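# ONE ORIENTATION-AVERAGED CODED DIFFRACTION PATTERN DETERMINES ALMOST EVERY GAUSSIAN-BLURRED STRONG PHASE OBJECT IN 3D

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Serial diffraction with a coded aperture is studied under the Rytov approximation when the only datum is the average of all snapshots. The objects are compactly supported distributions blurred by a Gaussian of known width, and are real up to a known complex factor. The aperture is one fixed phase mask made of countably many rectangles.

The averaged pattern is shown to determine almost every object of this infinite-dimensional class, among all objects of the class, up to rigid motion and reflection. The law of orientations and positions is unknown, but must be compactly supported and allow every orientation at each of its positions. If positions are independent with a known law and the orientation densities are analytic, the pattern also determines almost every finite mixture of species, together with those densities.

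With $N$ identical particles exposed at fluence $\lambda$, the pooled photons give consistent estimates on compact classes whenever $N$ and $N\lambda$ tend to infinity. In finite-dimensional models the mean squared error is $O(1/(N\lambda)+1/N)$ at almost every parameter, with a constant that is not made explicit. Under the Born approximation with uniform orientations, uniqueness fails for almost every object.

## 1. INTRODUCTION

In single-particle diffraction, each copy of a molecule meets the beam at an unknown orientation and position and sends a few photons to the detector. Reconstruction methods rely on knowing which photons came from the same particle. Some use this to infer orientations [19], and others to form photon correlations [14]. Three photons per snapshot have been shown numerically to suffice [1]. Adding the snapshots together discards this information and, for uniform orientations, leaves a radial curve.

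Projection tomography meets a similar barrier. The dose fractionation theorem [12] allows a dose to be divided among arbitrarily many views, provided that they are aligned. Without alignment, the second moment of uniformly oriented projections leaves one orthogonal matrix undetermined in each spherical harmonic degree [15]. Known remedies include sparse atomic models [4, 6], generic semi-algebraic priors [3], and a second dataset for a bandlimited object [16]. Three moments suffice for generic bandlimited objects under a condition on the radial shells [2]. All of these results concern the linear, weak phase model.

Fannjiang [7, 8] developed a uniqueness theory for the nonlinear Rytov model with a coded aperture. There, a *pair* of noiseless patterns of one particle determines its exit wave, and a dense tilt scheme unwraps the phase. The paper [7] closes by asking how many snapshots are needed in the presence of noise and uncertainty, and proposes treating the whole dataset at once.

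The thesis of the present work is that, under the Rytov approximation, a coded aperture makes it unnecessary to tell the snapshots apart. We consider objects with a Gaussian blur of known width that are real up to a known factor. For almost every such object, **the average of the coded patterns, a single 2D image, determines the 3D structure** (Theorem 5.3). No bandlimit, sparsity or smallness of the phase is assumed. The law of poses is unknown, subject to a condition on its support. With a known position law and analytic orientation densities, the result extends to mixtures (Theorem 6.1). As a consequence, dose fractionation holds without alignment, in the asymptotic sense of Theorem 7.1.

The argument has three steps.

First, the mask converts the averaged pattern into the mutual coherence of the exit waves. This adapts the use of nonredundant arrays to measure coherence [9].

Second, the $j$-th order of scattering carries the factor $e^{-j|x|^2}$, and this allows the orders to be separated. The coherence therefore determines the joint law of the *unwrapped* projection at any two pixels. This step is in the spirit of Hardy's uncertainty principle [10] and Borel's theorem on sums of exponentials [5].

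Third, we condition on one pixel being as bright as possible and move the other pixel. This reads out entire individual projections, which are assembled by common lines [11].

Incoherent sums of coded patterns have been unmixed numerically in ptychography [20], where phase-only constraints are known to help [18]. Uniqueness at unknown poses from individual noiseless images is proved in [17] for a linear model with Ewald curvature. We know of no earlier uniqueness theorem for a 3D object from an orientation-averaged pattern.

Sections 2 and 3 describe the model and the mask, and Section 4 gives the reduction to two-pixel data. Sections 5, 6 and 7 treat unknown poses, heterogeneity and photon noise. Section 8 shows that the Born approximation destroys uniqueness, and Section 9 discusses limitations. The longer proofs are in the appendices.

## 2. FORWARD MODEL

Let $n$ be the refractive index and $\kappa$ the wavenumber. We write $i\kappa(n^2-1)/2=\gamma f$, where $\gamma\in\mathbb C\setminus\{0\}$ is known and $f$ is the object. A *pose* is a pair $(R,a)\in SO(3)\times\mathbb R^2$, and the corresponding projection is

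$$f_{R,a}(x)=\int_{\mathbb R} f\big(R(x-a,z)\big)\,dz,\qquad x\in\mathbb R^2. \tag{1}$$

Under the Rytov, or strong phase, approximation [7], a projection $\varphi$ produces the exit wave

$$u=e^{\gamma\varphi}. \tag{2}$$

We take $f$ to be real. Imaginary $\gamma$ then describes a pure phase object, and general $\gamma$ allows absorption proportional to the phase.

Choose the unit of length so that the blur, for instance a common Debye–Waller factor, is $G(\mathbf r)=e^{-|\mathbf r|^2}$. The object class is

$$\mathcal O=\{\rho*G:\ \rho\text{ is a real, compactly supported distribution on }\mathbb R^3\}.$$

It contains all finite sums of translates of $G$ and all polynomial multiples of $G$. Two objects are *congruent* if $g(\mathbf r)=f(T\mathbf r+\mathbf b)$ for some $T\in O(3)$ and $\mathbf b\in\mathbb R^3$.

Let $\Pi(x,z)=x$. For $f=\rho*G$, formula (1) becomes

$$f_{R,a}(x)=\sqrt\pi\,e^{-|x|^2}\big\langle\rho,\ e^{2x\cdot v-|v|^2}\big\rangle,\qquad v=a+\Pi R^{-1}\mathbf r .$$

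So for poses in a compact set, all projections lie in one of the sets

$$\mathcal B_{C,L}=\big\{\varphi(x)=e^{-|x|^2}E(x):\ E\text{ entire on }\mathbb C^2,\ |E(z)|\le Ce^{L|z|}\big\}.$$

By Montel's theorem, $\mathcal B_{C,L}$ is compact under locally uniform convergence.

An *ensemble* is a Borel probability measure $P$ on some $\mathcal B_{C,L}$. It is *real* if it is carried by real-valued functions. A *pose law* is a compactly supported probability measure $\nu$ on poses. We write $P_{f,\nu}$ for the law of $f_{R,a}$ when $(R,a)\sim\nu$.

## 3. AVERAGED DIFFRACTION PATTERN

Let the aperture be $Q_0=[-D,D]^2$, for any $D>0$. For $j\ge1$, consider the square with center $2^{-j}D(\cos j,\sin j)$ and half-side $4^{-j}D/10$. These squares are disjoint and lie in $Q_0$.

In the $j$-th square choose a random axis-parallel rectangle $Q_j$ whose four edge coordinates have a joint density, independently for different $j$. The mask shifts the phase by $2^{-j}$ on $Q_j$:

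$$\mu=\sum_{j\ge0}c_j1_{Q_j},\qquad c_0=1,\qquad c_j=\exp(i2^{-j})-1\quad(j\geq 1). \tag{3}$$

It is drawn once and is known.

With $\mathcal F$ the Fourier transform, the *averaged pattern* and the *mutual coherence* of an ensemble are

$$I_P(\xi)=\int\big|\mathcal F(\mu e^{\gamma\varphi})(\xi)\big|^2\,dP(\varphi),\qquad \Gamma_P(x,y)=\int e^{\gamma\varphi(x)}\,\overline{e^{\gamma\varphi(y)}}\,dP(\varphi).$$

The inverse Fourier transform of $I_P$ is

$$A_P(h)=\int\Gamma_P(y+h,y)\,\mu(y+h)\overline{\mu(y)}\,dy. \tag{4}$$

Since $A_P$ is supported in $2Q_0$, the pattern $I_P$ is entire. Its values on any open part of the detector therefore determine it.

**Proposition 3.1.** *Almost surely the mask has the following property: any two ensembles with $I_P=I_{P'}$ satisfy $\Gamma_P=\Gamma_{P'}$ on $\mathbb R^2\times\mathbb R^2$.*

The proof is in Appendix A. From now on we fix a mask in the probability-one event constructed there. The uniqueness theorems below use it only through Proposition 3.1, so they hold for any other measurement of $\Gamma_P$.

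## 4. REDUCTION TO TWO-PIXEL DATA

The *two-pixel laws* of an ensemble are the laws of $(\varphi(x),\varphi(y))$, for $x,y\in\mathbb R^2$.

**Theorem 4.1.** *If two ensembles satisfy $I_P=I_{P'}$, then*

$$\int\varphi(x)^j\,\overline{\varphi(y)}^{\,k}\,dP=\int\varphi(x)^j\,\overline{\varphi(y)}^{\,k}\,dP' \tag{5}$$

*for all $x,y\in\mathbb R^2$ and all integers $j,k\ge0$. Two real ensembles have the same averaged pattern if and only if they have the same two-pixel laws.*

The proof is in Appendix B. Note that (5) concerns $\varphi$ itself, so the phase has already been unwrapped. For finitely many particles this completes the reduction to projection data. Here the projections may be complex, and no genericity is needed.

**Corollary 4.2.** *If $P$ is an ensemble with finite support and $P'$ is any ensemble with $I_{P'}=I_P$, then $P'=P$.*

*Proof.* Let $\operatorname{supp}P=\{\varphi_1,\dots,\varphi_N\}$. By (5) with $y=x$, the law of $\varphi(x)\in\mathbb C$ is the same under $P$ and $P'$. Hence each $\psi\in\operatorname{supp}P'$ satisfies $\prod_l(\psi-\varphi_l)\equiv0$, and by analyticity $\psi$ is one of the $\varphi_l$. The weights can be read at any pixel where the $\varphi_l$ take distinct values. ∎

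## 5. UNKNOWN ORIENTATIONS AND POSITIONS

Let $Xf(\ell)$ be the integral of $f$ over the unoriented line $\ell$. Let $\mathcal L_s$ be the compact 3-manifold of lines at distance $s>0$ from the origin, and put

$$m_f(s)=\max_{\mathcal L_s}|Xf|.$$

For $x\ne a$, the map $R\mapsto\{R(x-a,z):z\in\mathbb R\}$ is a two-sheeted covering of $\mathcal L_{|x-a|}$ by $SO(3)$.

If $\int f\neq0$, let $\mathbf c$ be the centroid of $f$ and define

$$\Lambda_f(e)=\Big(\int\big(e\cdot(\mathbf r-\mathbf c)\big)^kf(\mathbf r)\,d\mathbf r\Big)_{k=2}^{7}\in\mathbb R^6,\qquad e\in S^2.$$

**Definition 5.1.** An object $f\in\mathcal O$ is *regular* if it satisfies the following two conditions.

- **(R1)** $\int f\ne0$, and $\Lambda_f$ is an injective immersion.
- **(R2)** For almost every $s$, the function $|Xf|$ has a single maximizer $\ell(s)$ on $\mathcal L_s$, and it is a nondegenerate critical point of $Xf|_{\mathcal L_s}$. For almost every $(s_1,s_2,s_3)$, the directions $\mathbf t(s_i)$ of the three lines $\ell(s_i)$ are linearly independent.

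A tuple $(f_1,\dots,f_n)$ is *regular* if each member is regular and, for $i\ne j$, $m_{f_i}(s)\ne m_{f_j}(s)$ for almost every $s$.

Let $\mathcal H\subset\mathcal O$ be the space of functions $qG$, with $q$ a real polynomial of degree at most 7.

**Proposition 5.2.** *Let $V\subset\mathcal O$ be a finite-dimensional subspace containing $\mathcal H$. For every $f_0\in\mathcal O$, the object $f_0+p$ is regular for Lebesgue-almost every $p\in V$. The same holds for tuples, with $V^n$ in place of $V$.*

The proof is in Appendix C. This is what we mean by "almost every object". It is prevalence in the sense of [13], with a finite-dimensional probe.

Our main result is the following.

**Theorem 5.3.** *Let $f\in\mathcal O$ be regular, and let $\nu$ be a pose law with support $SO(3)\times K$ for some compact $K\subset\mathbb R^2$. Let $g\in\mathcal O$ and the pose law $\nu'$ be arbitrary. If $P_{g,\nu'}$ and $P_{f,\nu}$ have the same averaged pattern, then $g$ is congruent to $f$.*

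The proof is in Appendix D. Neither $\nu$ nor $K$ has to be known. The law $\nu$ need not have a density, and position may be correlated with orientation.

## 6. SAMPLE HETEROGENEITY

An *analytic mixture* consists of finitely many objects $f_i\in\mathcal O$ and real-analytic functions $w_i\ge0$ on $SO(3)$, none identically zero, with $\sum_i\int w_i\,dR=1$. Species $i$ occurs in orientation $R$ with probability $w_i(R)\,dR$. The position is drawn independently from a compactly supported law $\tau$.

There is one trivial ambiguity. If $g=f\circ T$ with $T\in O(3)$, then

$$g_{R,a}=f_{TRJ,a},\qquad J=\operatorname{diag}(1,1,\det T). \tag{6}$$

So $g$ can be rewritten as $f$, with a transported density that is again analytic.

**Theorem 6.1.** *Let $(f_i,w_i)_{i=1}^n$ be an analytic mixture with $(f_1,\dots,f_n)$ regular. Let $(g_j,v_j)_{j=1}^{n'}$ be any analytic mixture with the same position law $\tau$ and the same averaged pattern.*

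*Then each $g_j$ equals $f_i\circ T$ for some $i$ and some $T\in O(3)$. After the species are rewritten by (6) and merged, the density of each $f_i$ is $w_i$. In particular, the two ensembles coincide.*

The proof is in Appendix E. In this setting one averaged pattern determines the entire law of the noiseless projections, whatever the number of species.

## 7. PHOTON NOISE

Let $N$ particles with independent poses of law $\nu$ be exposed at fluence $\lambda$. Given its projection $\varphi$, a particle produces a Poisson process on $\mathbb R^2$ with intensity

$$\lambda(2\pi)^{-2}\,|\mathcal F(\mu e^{\gamma\varphi})|^2 .$$

For a pure phase object the mean count is $\lambda|Q_0|$. We retain only the pooled list of photon positions $\xi$, and form

$$\widehat A(h)=\frac1{N\lambda}\sum_\xi e^{i\xi\cdot h}.$$

Given a compact class of pairs $(g,\nu')$ containing the truth $(f,\nu)$, let $\tilde f$ be the object in a pair that minimizes $\|A_{P_{g,\nu'}}-\widehat A\|_{L^2(2Q_0)}$. Let $d(g,f)$ be the sup-norm distance from $g$ to the set of objects congruent to $f$.

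**Theorem 7.1.**

*(a) Fix an integer $k$, a bound $M$, a closed ball in $\mathbb R^3$ and a compact set of poses. Let the class consist of all pairs $(g,\nu')$ where $\nu'$ is supported in that set and $g=\sum_{|\alpha|\le k}\partial^\alpha\rho_\alpha*G$, with real measures $\rho_\alpha$ on the ball of total variation at most $M$. If $(f,\nu)$ satisfies the hypotheses of Theorem 5.3, then $d(\tilde f,f)\to0$ in probability whenever $N\to\infty$ and $N\lambda\to\infty$.*

*(b) Let $V$ be as in Proposition 5.2, and let $\nu_1,\dots,\nu_k$ be pose laws with support $SO(3)\times K$. Let $\Theta$ be the product of $V$ and the open probability simplex, where $(g,\beta)\in\Theta$ stands for $(g,\sum_j\beta_j\nu_j)$. Let the class be a compact set $\Theta_0\subset\Theta$. For almost every true parameter $\theta\in\Theta_0$ there is a constant $C_\theta$ such that*

$$\mathbb E\,d(\tilde f,f)^2\le C_\theta\Big(\frac1{N\lambda}+\frac1N\Big)\qquad\text{for all }N\geq1,\ \lambda>0. \tag{7}$$

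*The same holds if the sum (3) is truncated after a sufficiently large finite number of terms, depending on the class.*

The proof is in Appendix F. For $\lambda\le1$ the bound depends only on the total dose $N\lambda$. It applies even when $N\lambda^2\to0$, in which case, with probability tending to one, no particle contributes two photons.

The order $1/(N\lambda)$ cannot be improved in the local minimax sense, even if the poses are revealed. Indeed, by Plancherel's theorem, the data from $f$ and $(1+\delta)f$ are at squared Hellinger distance $O(N\lambda\delta^2)$. On the other hand, the sup norms of the two objects differ by $\delta\|f\|_\infty$.

## 8. FAILURE UNDER BORN APPROXIMATION

Replace (2) by $u=b+\gamma\varphi$, with $b=1$ for bright field or $b=0$ for dark field. The next statement is Kam's ambiguity [15] in the present notation.

**Proposition 8.1.** *Let the orientation be uniform and the position independent of it. For almost every $f\in\mathcal O$ there is a non-congruent $g\in\mathcal O$ with the same Born mutual coherence. Even if the $N$ snapshots are recorded separately, the photon data from $f$ and $g$ are at total variation distance $O(N\lambda^2)$.*

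*Proof.* Let $f_2\in\mathcal O$ be the component of $f$ of spherical harmonic degree 2, and put $g=f-2f_2$. By Schur orthogonality, the projections of $f_2$ have mean zero and are uncorrelated with those of $f-f_2$. So the projections of $f$ and $g$ have equal first and second moments, and the coherences agree.

The two objects have the same mass $M$ and centroid $\mathbf c$. Their central second moment matrices are $\sigma\,\mathrm{Id}\pm Y-M\mathbf c\mathbf c^{\mathsf T}$, with $\sigma$ a scalar and $Y$ traceless. The squared Frobenius norms of these matrices differ by $4M\,\mathbf c^{\mathsf T}Y\mathbf c$. This is nonzero for almost every $f$, so $g$ is not congruent to $f$.

Up to $O(\lambda^2)$ in total variation, a snapshot contains zero or one photon, with a law determined by the averaged pattern. Summing over the snapshots gives the last claim. ∎

## 9. CONCLUSIONS AND DISCUSSION

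The nonlinearity of the Rytov model is the source of phase wrapping. The results above show that it also preserves structural information through orientational averaging, and that a coded aperture gives access to this information. For almost every fixed object, uniform orientations and $\lambda\to0$, the Born model requires at least of order $\lambda^{-2}$ particles. Under the Rytov model, any $N\gg\lambda^{-1}$ is enough.

These are uniqueness and asymptotic results. The proofs use analytic continuation and the exact Gaussian form of the blur. We have no bound on $C_\theta$, which may be very large, and no efficient algorithm. The setting is continuous, so the theorems do not formally contain the grid theorems of [7].

Three cases remain open:

- objects with a nontrivial symmetry, which violate (R1);
- continuous ensembles whose absorption is not proportional to the phase;
- mixtures with an unknown position law.

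## APPENDIX A. PROOF OF PROPOSITION 3.1

Let $p_j$ be the lower left corner of $Q_j$. Almost surely, for all distinct $i,j\ge1$, the equation

$$p_i-p_j=p-q \tag{8}$$

has no solution in corners $p,q$ of the rectangles $Q_0,Q_1,\dots$ other than $p=p_i$, $q=p_j$. Indeed, every other choice imposes a nontrivial affine relation on finitely many edge coordinates, which have a joint density. There are only countably many choices. Fix a mask in this event.

Let $\pi(x,y)=x-y$, and let $\pi_*$ denote push-forward. By (4), $A_P=\pi_*U$, where $U=\Gamma_P(x,y)\mu(x)\overline{\mu(y)}$. Since $\partial_{h_k}\pi_*=\pi_*\partial_{x_k}=-\pi_*\partial_{y_k}$, we have

$$\partial_{h_1}^2\partial_{h_2}^2A_P=\sum_{i,j\ge0}c_i\overline{c_j}\ \pi_*\,\partial_{x_1}\partial_{x_2}\partial_{y_1}\partial_{y_2}\big[\Gamma_P(x,y)1_{Q_i}(x)1_{Q_j}(y)\big]. \tag{9}$$

The function $\Gamma_P$ is real-analytic. By Leibniz's rule, each differentiated bracket is a sum of 16 measures. Each is a smooth function times a product of four one-dimensional factors, and each factor is either Lebesgue measure on an interval or a difference of two Dirac masses. The total variations are bounded uniformly in $i,j$, and $\sum|c_j|<\infty$. So (9) is a finite measure.

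A term containing a Lebesgue factor has no atoms after push-forward. The remaining terms place the masses $\pm c_i\overline{c_j}\,\Gamma_P(p,q)$ at the corner differences $p-q$. By the uniqueness in (8), the mass of (9) at $p_i-p_j$ is exactly $c_i\overline{c_j}\,\Gamma_P(p_i,p_j)$. Thus $I_P$ determines $\Gamma_P(p_i,p_j)$ for all distinct $i,j\ge1$.

A real-analytic function on $\mathbb R^2$ that vanishes at all but finitely many $p_i$ is zero. To see this, note that $p_i\to0$ and that every unit vector is a limit point of the sequence $p_i/|p_i|$. A lowest nonzero homogeneous Taylor term at $0$ would therefore vanish on the whole unit circle, which is impossible.

Apply this to $\Gamma_P-\Gamma_{P'}$, first in $x$ with $y=p_j$, and then in $y$. ∎

## APPENDIX B. PROOF OF THEOREM 4.1

**Lemma B.1.** *Let $\sigma$ be a finite complex measure on $\mathcal B_{C,L}$, and let $\gamma\neq0$. If $\int e^{\gamma\varphi(x)}d\sigma=0$ for all $x\in\mathbb R^2$, then $\int\varphi(x)^jd\sigma=0$ for all $x\in\mathbb R^2$ and $j\ge0$.*

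*Proof.* Write $\varphi=e^{-|x|^2}E_\varphi$ and $H_j=\frac{\gamma^j}{j!}\int E_\varphi^{\,j}\,d\sigma$. Each $H_j$ is entire, and

$$|H_j(z)|\le\frac{\|\sigma\|}{j!}\big(|\gamma|Ce^{L|z|}\big)^j,\qquad \sum_{j\ge0}e^{-j|x|^2}H_j(x)=0\quad(x\in\mathbb R^2).$$

Suppose that some $H_j$ is nonzero, and take the least such $j$. Solving the identity for $H_j$ and summing the tail gives

$$|H_j(x)|\le C'e^{(j+1)L|x|-|x|^2},\qquad x\in\mathbb R^2.$$

Restrict $H_j$ to a real line through the origin. The restriction is square integrable and entire of exponential type. By the Paley–Wiener theorem its Fourier transform has compact support. By the Gaussian decay that transform is also analytic, so it vanishes. Hence $H_j=0$ on $\mathbb R^2$, and therefore on $\mathbb C^2$, a contradiction. ∎

We may take $P$ and $P'$ on a common $\mathcal B_{C,L}$. By Proposition 3.1, $\Gamma_P=\Gamma_{P'}$.

For fixed $y$, apply the lemma to $d\sigma=\overline{e^{\gamma\varphi(y)}}\,d(P-P')$. This gives

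$$\int\varphi(x)^j\,\overline{e^{\gamma\varphi(y)}}\,d(P-P')=0.$$

Now conjugate this identity and apply the lemma in the variable $y$, with $d\sigma=\overline{\varphi(x)}^{\,j}d(P-P')$. The result is (5).

For real ensembles, the two-pixel laws are compactly supported in $\mathbb R^2$, so the moments (5) determine them. Conversely, the two-pixel laws determine $\Gamma_P$, and hence $I_P$. ∎

## APPENDIX C. PROOF OF PROPOSITION 5.2

By Fubini's theorem it suffices to treat $V=\mathcal H$. Put $f=f_0+p$.

*Condition (R1).* The moments of order at most 7 are affine coordinates for $p\in\mathcal H$. Where the mass is nonzero, we may use instead the mass, the centroid and the central moments as smooth coordinates. In these coordinates $\Lambda_f=(q_2,\dots,q_7)$, where $q_k$ ranges freely over the forms of degree $k$.

There are three ways in which (R1) can then fail.

- $\Lambda_f(e)=\Lambda_f(e')$ with $e'\ne\pm e$. This imposes six independent linear conditions, and $(e,e')$ has four parameters.
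- $\Lambda_f(e)=\Lambda_f(-e)$. This imposes three independent conditions, for $k=3,5,7$, and $e$ has two parameters.
- $d\Lambda_f(e)v=0$ for a unit tangent vector $v$. This imposes six independent conditions, and $(e,v)$ has three parameters.

In each case the exceptional set is the smooth image of a manifold of lower dimension, so it is null.

*Independence of jets.* We claim that at any three distinct lines $\ell_1,\ell_2,\ell_3$, the values and first derivatives of $Xp$ can be prescribed freely by a choice of $p\in\mathcal H$.

For $i=2,3$, choose an affine function $a_i$ that vanishes on $\ell_i$ but not identically on $\ell_1$. Put $W=a_2^2a_3^2G$. For every polynomial $q$ of degree at most 2, we have $qW\in\mathcal H$, and $X(qW)$ vanishes to second order at $\ell_2$ and $\ell_3$.

Use Euclidean coordinates $(\zeta,t)\in\mathbb R^2\times\mathbb R$ with $\ell_1=\{\zeta=0\}$, and write nearby lines as $\zeta=u+tv$. The choice $q=1$ gives a positive value at $\ell_1$. The choice $q=\zeta\cdot(\alpha+\beta t)$ gives the value zero and the $(u,v)$-gradient

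$$\Big(\int(\alpha+\beta t)W(0,t)\,dt,\ \ \int t(\alpha+\beta t)W(0,t)\,dt\Big).$$

This gradient is arbitrary, because $1$ and $t$ have an invertible Gram matrix for the weight $W(0,t)$. Permuting the lines proves the claim.

*Condition (R2).* Fix distinct radii $s_1,s_2,s_3$, and let $\mathcal M=\mathcal L_{s_1}\times\mathcal L_{s_2}\times\mathcal L_{s_3}$. Let $Z\subset\mathcal H\times\mathcal M$ be the set where each $\ell_i$ is a critical point of $Xf|_{\mathcal L_{s_i}}$. By the claim, $Z$ is an affine bundle over $\mathcal M$ of total dimension $\dim\mathcal H$.

By Sard's theorem, almost every $p$ is a regular value of the projection $Z\to\mathcal H$. For such $p$, all these critical points are nondegenerate.

The triples with dependent directions form a null subset of $\mathcal M$. The part of $Z$ above them is null in $Z$, so its image in $\mathcal H$ is null too. Thus for almost every $p$, every critical triple has independent directions.

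For fixed $s$, the function $p\mapsto m_{f_0+p}(s)$ is convex, hence differentiable almost everywhere. At a point of differentiability, every maximizing line $\ell$ represents the gradient as one of the functionals $p'\mapsto\pm Xp'(\ell)$. By the claim, these functionals are nonzero, and those of distinct lines are independent. So the maximizer is unique. Fubini's theorem in $p$ and the radii now gives (R2).

*Tuples.* We have just seen that the convex function $p\mapsto m_{f_0+p}(s)$ has nonzero gradient almost everywhere. Its level sets are therefore null. Another application of Fubini's theorem finishes the proof. ∎

## APPENDIX D. PROOF OF THEOREM 5.3

Let $B_x(P)$ be the set of $\varphi\in\operatorname{supp}P$ that maximize $|\varphi(x)|$. We call these the *brightest projections* at $x$.

**Lemma D.1.** *Let $P,P'$ be nonzero finite positive measures on the real functions in $\mathcal B_{C,L}$, with the same two-pixel laws. If $B_x(P)$ is finite, then $B_x(P')=B_x(P)$.*

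*Proof.* By compactness, the support of the law of $(\varphi(x),\varphi(y))$ is the image of the support of the measure. So for every $y$,

$$\{\psi(y):\psi\in B_x(P')\}=\{\varphi(y):\varphi\in B_x(P)\}.$$

Each $\psi\in B_x(P')$ therefore satisfies $\prod_{\varphi\in B_x(P)}(\psi-\varphi)\equiv0$. By analyticity, $\psi\in B_x(P)$. In particular $B_x(P')$ is finite, and the reverse inclusion follows by symmetry. ∎

**Lemma D.2.** *Let $f$ be regular and $g\in\mathcal O$. Suppose that for each $s$ in a non-null set of radii there are poses with $f_{R,a}=g_{R',a'}$ and $Re_3\parallel\mathbf t(s)$. Then $g$ is congruent to $f$. If all these poses have $a=a'=0$, then $f=g\circ T$ for some $T\in O(3)$.*

*Proof.* By (R2), the directions $\mathbf t(s)$ that occur include three independent ones. They are also infinite in number, since otherwise $\mathbf t$ would be constant on a non-null set, contrary to (R2). Choose a sequence of distinct such directions with the first three independent. Denote the corresponding poses by $(R_i,a_i)$ and $(R_i',a_i')$.

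The masses of $f$ and $g$ agree and are nonzero. Let $\mathbf c,\mathbf c'$ be the centroids, and put $f^\circ=f(\cdot+\mathbf c)$ and $g^\circ=g(\cdot+\mathbf c')$. Comparing the centroids of equal projections gives

$$a_i+\Pi R_i^{-1}\mathbf c=a_i'+\Pi R_i'^{-1}\mathbf c',\qquad f^\circ_{R_i,0}=g^\circ_{R_i',0}. \tag{10}$$

Put $S_i=R_i(\mathbb R^2\times\{0\})$ and $T_i=R_i'R_i^{-1}$. By the Fourier slice theorem,

$$\widehat{g^\circ}(T_i\mathbf k)=\widehat{f^\circ}(\mathbf k),\qquad\mathbf k\in S_i. \tag{11}$$

For $i\ne j$, the planes $T_iS_i$ and $T_jS_j$ share a unit vector $T_ie=T_je'$, with $e\in S_i$ and $e'\in S_j$. By (11), $\widehat{f^\circ}(te)=\widehat{f^\circ}(te')$ for all real $t$. Hence $\Lambda_f(e)=\Lambda_f(e')$, and (R1) gives $e=e'$. So $T_i=T_j$ on the line $S_i\cap S_j$.

The three lines $S_i\cap S_j$ with $i<j\le3$ span $\mathbb R^3$. Let $T$ be the linear map that agrees with $T_i$ on each of them. Any two of these lines lie in a common plane $S_i$. So $T$ preserves inner products, and $T=T_i$ on $S_i$ for $i\le3$.

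Every other plane $S_l$ meets $S_1,S_2,S_3$ in at least two distinct lines. Hence $T=T_l$ on $S_l$ as well.

The entire function $\widehat{g^\circ}\circ T-\widehat{f^\circ}$ thus vanishes on infinitely many planes through the origin. So does each of its homogeneous Taylor terms, and each is therefore zero. This gives $g^\circ\circ T=f^\circ$.

If $a_i=a_i'=0$, then (10) says that $\mathbf c-T^{-1}\mathbf c'$ is orthogonal to every $S_i$. So $T\mathbf c=\mathbf c'$, and $g\circ T=f$. ∎

We now prove the theorem. By Theorem 4.1, the two ensembles have the same two-pixel laws.

Call $s>0$ a *record* if $m_f(s)>m_f(s')$ for all $s'>s$. The function $m_f$ is Lipschitz, is not identically zero, and tends to zero at infinity. For each sufficiently small $\eta>0$, the largest solution of $m_f(s)=\eta$ is a record. So $m_f$ maps the records onto a set containing an interval. Lipschitz maps preserve null sets, so the set of records is not null.

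Let $a_0\in K$ have the largest first coordinate. Take a record $s$ for which $\ell(s)$ is unique, and put $x=a_0+se_1$. Every $a\in K\setminus\{a_0\}$ satisfies $|x-a|>s$, and hence

$$|f_{R,a}(x)|\le m_f(|x-a|)<m_f(s).$$

The brightest projections of $P_{f,\nu}$ at $x$ therefore come from $a=a_0$ and the two rotations lying over $\ell(s)$. There are at most two of them, and both are taken along $\mathbf t(s)$.

By Lemma D.1, they are also projections of $g$. This holds for almost every record $s$, so Lemma D.2 applies. ∎

## APPENDIX E. PROOF OF THEOREM 6.1

*Removing the positions.* Let $M_{jk}(x,y)$ denote the moment in (5), and let $M^0_{jk}$ be the same moment with the position set to zero. Then

$$M_{jk}(y+h,y)=\int M^0_{jk}(y+h-a,\,y-a)\,d\tau(a).$$

For fixed $h$ and $j+k\ge1$, this is the convolution of $\tau$ with a continuous integrable function of $y$. Since $\widehat\tau$ is a nonzero entire function, $M_{jk}$ determines $M^0_{jk}$. So the two mixtures with positions set to zero have the same two-pixel laws. We work with these from now on.

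Using (6), write the second mixture as the species $f_i$ with analytic densities $w_i'\ge0$, possibly zero, together with species $g_j$ that are not of the form $f_i\circ T$. We show by induction on $n$ that $w_i'=w_i$ and that no $g_j$ is present. Total masses need not equal one in the induction. For $n=0$, both measures have mass zero and the claim is clear.

*Isolating one species.* By regularity of the tuple, after relabeling, there is a nonempty open set of radii on which $m_{f_1}>m_{f_i}$ for all $i\ge2$.

A nonzero analytic density has full support. So for almost every $s$ in this open set, the brightest projections of the first mixture at $se_1$ are the projections of $f_1$ lying over $\ell(s)$. By Lemma D.1 they are also the brightest projections of the second mixture.

If $m_{g_j}(s)\ge m_{f_1}(s)$ at such an $s$, one of them is a projection of $g_j$. By Lemma D.2 this happens only for a null set of $s$.

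Hence there is a radius $s_0$ at which $\ell(s_0)$ is unique and nondegenerate, and at which every other species of either mixture has a strictly smaller maximum than $f_1$. These conditions persist on an interval, where $\ell(s)$ is smooth. By (R2), $\mathbf t$ is not constant on that interval, so we may assume $\mathbf t'(s_0)\ne0$. Changing the sign of all objects if necessary, we also assume $Xf_1(\ell(s_0))>0$.

*Choosing a second pixel.* Put $F(R,x)=(f_1)_{R,0}(x)$ and $x_0=s_0e_1$. For $x$ near $x_0$, the function $F(\cdot,x)$ has exactly two maximizers $R_\pm(x)$. They are nondegenerate, depend smoothly on $x$, and give the same value. Write $R_\pm=R_\pm(x_0)$, so that $R_-=R_+\operatorname{diag}(1,-1,-1)$. We need three facts.

(i) *The map $x\mapsto R_+(x)$ has rank two at $x_0$.* Rotating $x$ rotates $R_+(x)$ about the beam axis and fixes $R_+(x)e_3$. Moving $x$ radially moves $R_+(x)e_3$, because $\mathbf t'(s_0)\ne0$.

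(ii) *The functions $F(R_+,\cdot)$ and $F(R_-,\cdot)$ differ.* They are mirror images under $y_2\mapsto-y_2$. The central moments of $F(R,\cdot)$ in the direction $u\in S^1$ are given by $\Lambda_{f_1}(R(u,0))$. Equality would therefore give $\Lambda_{f_1}(R_+e_2)=\Lambda_{f_1}(-R_+e_2)$, contrary to (R1).

(iii) *The covectors $d_RF(R_+,y)$, for $y\in\mathbb R^2$, span the cotangent space.* Suppose that a tangent vector $\dot R$ is annihilated by all of them. Then all moments of the projection are stationary along $\dot R$. Since $\Lambda_{f_1}$ is an immersion, $\dot R(u,0)=0$ for every $u\in S^1$, and so $\dot R=0$.

Let $H$ be the Hessian of $F(\cdot,x_0)$ at $R_+$. By (ii), (iii) and analyticity in $y$, we can choose $y$ so that both of the following hold:

- $\Delta:=F(R_+,y)-F(R_-,y)\neq0$;
- $H^{-1}d_RF(R_+,y)$ is not in the range of $dR_+(x_0)$.

*Reading the density.* For $(x,b)$ near $(x_0,0)$, let $R_\pm(x,b)$ be the local maximizers of $F(\cdot,x)+bF(\cdot,y)$ that continue $R_\pm(x)$. At $(x_0,0)$ we have

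$$\partial_bR_+=-H^{-1}d_RF(R_+,y).$$

By (i) and the choice of $y$, the map $(x,b)\mapsto R_+(x,b)$ is a local diffeomorphism.

The two local maximum values agree when $b=0$, so their difference is $b(\Delta+o(1))$. Take $(x,b)$ near $(x_0,0)$ with $b\Delta>0$. Over all species and all orientations, $\varphi(x)+b\varphi(y)$ is then maximal only for the species $f_1$ in the orientation $R_+(x,b)$.

Suppose that $w_1\neq w_1'$ at this orientation. For small $\eta>0$, the event that $\varphi(x)+b\varphi(y)$ is within $\eta$ of its maximum is confined to species $f_1$ and to a small neighborhood of $R_+(x,b)$. On that neighborhood $w_1-w_1'$ has a strict sign. The event then has different masses in the two mixtures, which contradicts the equality of the two-pixel laws.

Thus $w_1=w_1'$ on an open set, and hence everywhere by analyticity. Subtract this species from both mixtures and apply the induction hypothesis. ∎

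## APPENDIX F. PROOF OF THEOREM 7.1

All norms of functions of $h$ are in $L^2(2Q_0)$. Write $A$ for the function (4) of the true ensemble.

For one particle with projection $\varphi$, the sum $\sum_\xi e^{i\xi\cdot h}$ has conditional mean $\lambda A_{\delta_\varphi}(h)$ and conditional variance $\lambda A_{\delta_\varphi}(0)$. Moreover $|A_{\delta_\varphi}(h)|\le A_{\delta_\varphi}(0)\le C$. By independence of the particles,

$$\mathbb E\|\widehat A-A\|^2\le C'\Big(\frac1{N\lambda}+\frac1N\Big). \tag{12}$$

If $\tilde A$ is the function (4) of the minimizing pair, then

$$\|\tilde A-A\|\le2\|\widehat A-A\|. \tag{13}$$

*Part (a).* The class is compact under weak convergence of the measures $\rho_\alpha$ and $\nu'$. Both $g$, in sup norm, and $A_{P_{g,\nu'}}$ depend continuously on these measures.

For $\varepsilon>0$, consider the compact subset where $d(g,f)\ge\varepsilon$. By Theorem 5.3, $\|A_{P_{g,\nu'}}-A\|$ is bounded below there by a positive number. Now (12) and (13) give convergence in probability.

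*Part (b).* Let $\Phi:\Theta\to L^2(2Q_0)$ send a parameter to its function (4). This map is real-analytic. Let $q$ be the largest rank of $d\Phi$. Choose a bounded real-linear map $\Xi$ into $\mathbb R^q$ such that $\Xi\Phi$ has rank $q$ somewhere. Since $\Theta$ is connected, $\Xi\Phi$ is then a submersion almost everywhere.

By Sard's theorem the critical values of $\Xi\Phi$ form a null set, and their preimage is then null as well. Together with Proposition 5.2, this shows that almost every $\theta=(f,\beta)$ has two properties:

- $f$ is regular;
- $\Xi\Phi$ is a submersion at every point of the fiber $\mathcal Z=\Phi^{-1}(\Phi(\theta))$.

Near a point of $\mathcal Z$, both $\Phi$ and $\Xi\Phi$ have rank $q$, so their differentials have the same kernel. Hence $\Phi$ is constant on the local fibers of $\Xi\Phi$. By the implicit function theorem, each nearby $\theta'=(g,\beta')$ lies within $C\|\Phi(\theta')-\Phi(\theta)\|$ of a nearby point of $\mathcal Z$. By Theorem 5.3, the object at that point is congruent to $f$. Therefore

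$$d(g,f)\le C\,\|\Phi(\theta')-\Phi(\theta)\| \tag{14}$$

near each point of $\mathcal Z\cap\Theta_0$. By compactness, (14) holds on all of $\Theta_0$ with a larger constant. Combining (12), (13) and (14) gives (7).

*Truncating the mask.* Keep only $Q_0,\dots,Q_J$ in (3). By Appendix A, the pattern still determines $\Gamma(p_i,p_j)$ for distinct $1\le i,j\le J$.

The differences $\Gamma_\theta(p_i,p_j)-\Gamma_{\theta'}(p_i,p_j)$ extend to entire functions of the complexified pair $(\theta,\theta')$. A decreasing sequence of complex analytic sets is stationary on every compact set.

Let $\Theta_1\subset\Theta$ be a compact neighborhood of $\Theta_0$. For large $J$, any two parameters in $\Theta_1$ with equal truncated-mask patterns therefore have equal values $\Gamma(p_i,p_j)$ for all distinct $i,j\geq1$. By Appendix A they have the same coherence, and so the conclusion of Theorem 5.3 holds for them. The proof of (14) uses only points of $\mathcal Z$ in $\Theta_1$, so it applies unchanged. ∎
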